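\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{The}{Theorem}[section]
\newtheorem{Exa}[The]{Example}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\vol{\operatorname{vol}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\uu{\boldsymbol{u}}
\def\vv{\boldsymbol{v}}
\def\ww{\boldsymbol{w}}
\def\ee{\boldsymbol{e}}
\def\bb{\boldsymbol{b}}
\def\hh{\boldsymbol{h}}
\def\XX{\boldsymbol{X}}
\def\YY{\boldsymbol{Y}}
\def\ZZ{\boldsymbol{Z}}
\def\ttheta{\boldsymbol{\theta}}
\def\bbeta{\boldsymbol{\beta}}
\def\One{\boldsymbol{1}}
\def\Zero{\boldsymbol{0}}
\newcommand{\Proof}{\noindent{\sl Proof.} }
\newcommand{\End}{\hfill $\Box$\medskip}

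\begin{document}
\title{Rapid Variation of Multivariate Densities Without a Uniformity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Borel densities on $\R^d$ whose ratios $f(\xx+\uu A(\xx))/f(\xx)$ converge for each fixed $\uu$ as $\xx$ tends to infinity in all directions. The invertible matrices $A(\xx)$ need only satisfy $\|A(\xx)\|=o(|\xx|)$. For $d\le 2$ and a positive continuous limit that is constant on no line, we prove that the convergence is locally uniform, that the limit is exponential or Gauss-exponential, and that it determines the joint tails. For every $d\ge3$, the first and the last conclusion can fail. They hold in all dimensions if the matrices are triangular with positive diagonal and the limit is replaced by a compact family of standardized analytic log-concave shapes. The results are applied to skew-elliptical distributions with arbitrary skewness and rapidly varying Borel generators.
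\end{abstract}

\section{Introduction and preliminaries}
\label{S1}

A multivariate model usually comes with a density, while the quantities of interest in extreme value analysis are probabilities of remote sets. For heavy tails, the two are linked by a theorem of de Haan and Resnick \cite{HR87}, which requires uniform convergence across directions. Motivated by the skew-elliptical tail densities of \cite{JL19}, Li \cite{Li21} proposed a counterpart for light tails. It starts from a locally uniform limit
\begin{equation}\label{diag}
\frac{f(t\One+m(t)\ww)}{f(t\One)}\to\lambda(\ww)\in(0,\infty),\quad \ww\in\R^d,\ t\to\infty,
\end{equation}
for the density $f$ of a random vector $\XX$, and concludes that
\begin{equation}\label{closure}
\frac{\P(\XX>t\One+m(t)\xx)}{m(t)^df(t\One)}\to\int_{[\xx,\infty)}\lambda(\ww)\,{\rm d}\ww,\quad \xx\in\R^d.
\end{equation}
Li obtained local uniformity for continuous density generators, and left open whether continuity is needed in the multivariate case \cite[Remark 3.4]{Li21}.

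Information near the diagonal does not suffice for \eqref{closure}, however uniform it is (Example \ref{mixture}). We therefore ask for a limit in all directions. The aim of this paper is to find out when pointwise convergence is then enough. In dimensions one and two, it is enough for any Borel density with a non-degenerate continuous limit. In higher dimensions it is not, unless the freedom to rotate the normalizing matrices is removed. The precise settings are given in Definition \ref{settings}.

In one dimension, local uniformity of $g(t+m(t)x)/g(t)\to e^{-x}$ is classical for monotone $g$ \cite{DH70, BGT87}. For measurable $g$ it was proved by Omey \cite{Omey13} and by Bingham and Ostaszewski \cite{BO2}, on the assumption that $m(t+m(t)x)/m(t)\to1$ locally uniformly. This assumption follows from its pointwise form if $m$ is continuous \cite{Bloom76}, or measurable with the intermediate value property \cite{BO1}. We assume neither form of it. In several dimensions, matrix normalizations and the Gauss-exponential limit are central to the theory of Balkema and Embrechts \cite{BE07}, who pass to probabilities for densities with rotund level sets and for their flat perturbations; see also \cite{Barbe03} for Laplace approximations with smooth densities. We make no assumption on the level sets or on smoothness. Asymptotic convexity is one of the conclusions.

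The main difficulty is that the ellipsoids attached to nearby points may cross like needles. Scalar normalizations can be ordered by size, but ellipsoids cannot, and the family of all ellipsoids satisfies no maximal inequality. We use measure theory to show that ellipsoids of very different shapes are essentially disjoint, and Baire category to show that one exceptional point creates many others. A volume count then rules out exceptional points far from the origin.

Section \ref{S2} proves local uniformity. Section \ref{S3} derives the tails of the distribution and gives the counterexample for $d\ge3$. Section \ref{S4} treats density generators and skew-elliptical distributions, and Section \ref{S5} contains some remarks. We first fix the notation.

Vectors are rows, $\One=(1,\dots,1)$, and inequalities between vectors are component-wise. We write $|\cdot|$ for the Euclidean norm, $\B$ for its closed unit ball, $\|\cdot\|$ for the operator norm, and $\vol$, $\vol^*$ for Lebesgue measure and outer measure. A property holds for {\em quasi-every} point if it holds outside a meagre set; see \cite{Oxtoby80}. Throughout, $f$ is a Borel function that is positive and finite outside a compact set, and $\varphi=-\log f$ there. The matrices $A(\xx)$ are invertible and $\|A(\xx)\|=o(|\xx|)$. Put $\alpha_{\xx}(\uu)=\xx+\uu A(\xx)$. Our basic assumption is that, as $|\xx|\to\infty$,
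\begin{equation}\label{basic}
\Delta_{\xx}(\uu):=\varphi(\alpha_{\xx}(\uu))-\varphi(\xx)-\psi_{\xx}(\uu)\to0\quad\mbox{for every }\uu\in\R^d,
\end{equation}
that is, $f(\xx+\uu A(\xx))/f(\xx)\sim e^{-\psi_{\xx}(\uu)}$. Neither $A(\xx)$ nor $\psi_{\xx}$ has to be measurable in $\xx$.

\begin{Def}\label{settings}
A {\em shape} is a real-analytic convex function $\psi$ on $\R^d$ with $\psi(\Zero)=0$, such that
\[\Gamma_\psi(\uu):=\nabla^2\psi(\uu)+\nabla\psi(\uu)^\top\nabla\psi(\uu)\]
is positive-definite for all $\uu$ and $\Gamma_\psi(\Zero)=I$. We consider \eqref{basic} in two settings.
\begin{itemize}
\item[(P)] $d\le2$, and $\psi_{\xx}=\psi$ is a fixed continuous function that is not constant on any line.
\item[(T)] $d$ is arbitrary, each $A(\xx)$ is lower triangular with positive diagonal, and the $\psi_{\xx}$ belong to a set of shapes that is compact for locally uniform convergence of derivatives up to order two.
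\end{itemize}
\end{Def}

The basic shape is the Gauss-exponential one,
\[q(\uu)=|\uu'|^2/2+u_d,\qquad \uu=(\uu',u_d)\in\R^{d-1}\times\R,\]
which is $q(u)=u$ for $d=1$. A family of shapes is needed for skew-elliptical densities, whose limits depend on the direction. The condition $\Gamma_\psi(\Zero)=I$ fixes the scale. Triangularity places no restriction on the ellipsoids $\alpha_{\xx}(\B)$, since an invertible matrix is the product of an orthogonal matrix and a triangular one. It only selects the coordinates in which pointwise convergence is tested.

\begin{Exa}\label{mixture}
Let $Z_1,Z_2$ be independent standard normal variables, $Z_3=0.8Z_1+0.1Z_2$, and let $\XX$ be an equal mixture of $(Z_1,Z_2)$, $(Z_1,Z_3)$ and $(Z_3,Z_1)$. The two marginal densities coincide and are asymptotic to $2/3$ times the standard normal density. Take $m(t)=1/t$. At $t\One+\ww/t$ the last two components have densities $O(e^{-5t^2/2})$, so \eqref{diag} holds locally uniformly with $\lambda(\ww)=e^{-w_1-w_2}$, and $f(t\One)\sim e^{-t^2}/(6\pi)$. However,
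\[\P(\XX>t\One)\ge\tfrac13\P(Z_1>5t/4,\ Z_2>0)=e^{-(25/32+o(1))t^2},\]
and \eqref{closure} fails. Thus Theorem 2.9 of \cite{Li21} needs a further hypothesis. Its proof presupposes a tail dependence function with the same normalization as the tail density.
\end{Exa}

\section{Local uniformity for multivariate densities}
\label{S2}

In this section \eqref{basic} holds in setting (P) or (T), and $f$ need not be integrable. In both settings the $\psi_{\xx}$ lie in a compact set $\Psi$ of continuous functions that vanish at $\Zero$ and are constant on no line. By compactness there are $L\ge1$, $\epsilon_0>0$ and $\delta\in(0,1)$ such that, for all $\psi\in\Psi$,
\begin{align}
\max_{|s|\le L}|\psi(\uu+s\ee)-\psi(\uu)|&\ge7\epsilon_0 &&\mbox{if }|\uu|\le1,\ |\ee|=1,\label{nondeg}\\
|\psi(\uu+\vv)-\psi(\uu)|&\le\epsilon_0 &&\mbox{if }|\uu|\le L+1,\ |\vv|\le2\delta.\label{equi}
\end{align}
Put $C=L/\delta>1$, $J(\xx)=|\det A(\xx)|$ and $\|\vv\|_{\xx}=|\vv A(\xx)^{-1}|$. The {\em distortion} of two norms is the least $K$ such that each is at most $K$ times the other. For $\|\cdot\|_{\xx}$ and $\|\cdot\|_{\yy}$ it equals
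\[\rho(\xx,\yy)=\max\big\{\|A(\xx)A(\yy)^{-1}\|,\ \|A(\yy)A(\xx)^{-1}\|\big\},\]
and $\rho(\xx,\zz)\le\rho(\xx,\yy)\rho(\yy,\zz)$. Finally, let
\[E_{\xx}(\epsilon)=\{\uu:|\Delta_{\xx}(\uu)|>\epsilon\}.\]
This is a Borel set. By bounded convergence, $\vol(E_{\xx}(\epsilon)\cap R\B)\to0$ as $|\xx|\to\infty$, for all $\epsilon$ and $R$.

The first lemma says that ellipsoids of very different shapes become disjoint after a small part of each is removed.

\begin{Lem}\label{disjoint}
For large $|\xx|$ there are Borel sets $O_{\xx}\subset\alpha_{\xx}(\B)$ such that $\vol(\alpha_{\xx}(\B)\setminus O_{\xx})=o(J(\xx))$, and such that $O_{\xx}\cap O_{\yy}\ne\emptyset$ implies $\rho(\xx,\yy)<C$.
\end{Lem}

\Proof Let $Z_{\xx}=\alpha_{\xx}\big(E_{\xx}(\epsilon_0)\cap(2L+1)\B\big)$, so that $\vol Z_{\xx}=o(J(\xx))$. For $r>0$ define
\[N_{\xx,r}(\vv)=\max\{\|\vv\|_{\xx},|\vv|/r\},\qquad W_{\xx,r}=\{\vv:N_{\xx,r}(\vv)\le2L\}.\]
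Fix $\gamma>0$ with $\gamma(1+C^d)<(\delta/(2LC))^d$. Let $O_{\xx}$ consist of those $\zz\in\alpha_{\xx}(\B)\setminus Z_{\xx}$ for which
\begin{equation}\label{density}
\vol\big(Z_{\xx}\cap(\zz+W_{\xx,r})\big)\le\gamma\vol W_{\xx,r}\quad\mbox{for all }r>0.
\end{equation}
The set where \eqref{density} fails is open. For fixed $\xx$, the symmetric convex bodies $W_{\xx,r}$ increase with $r$, so Vitali's argument applies to them. Indeed, from finitely many translates one selects greedily, in order of decreasing $r$, a disjoint family whose threefold dilates cover them all. Hence \eqref{density} fails on a set of volume at most $3^d\gamma^{-1}\vol Z_{\xx}=o(J(\xx))$.

Suppose that $\zz\in O_{\xx}\cap O_{\yy}$ and $\rho(\xx,\yy)\ge C$. The distortion of $N_{\xx,r}$ and $N_{\yy,r}$ is continuous in $r$. It equals $1$ for small $r$ and $\rho(\xx,\yy)$ for large $r$, so it equals $C$ for some $r$. After exchanging $\xx$ and $\yy$ if necessary, there is a $\vv$ with $N_{\xx,r}(\vv)=1$ and $N_{\yy,r}(\vv)=1/C$. Since $|\vv|/r\le1/C<1$, we have $\|\vv\|_{\xx}=1$. Let $s$ attain the maximum in \eqref{nondeg} for $\psi_{\xx}$, $\uu=\alpha_{\xx}^{-1}(\zz)$ and $\ee=\vv A(\xx)^{-1}$, and put
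\[S=\{s\vv+\ww:N_{\xx,r}(\ww)\le\delta/C\}.\]
Every $\hh\in S$ has $N_{\xx,r}(\hh)\le2L$ and $N_{\yy,r}(\hh)\le L/C+\delta=2\delta$. In particular, $S\subset W_{\xx,r}\cap W_{\yy,r}$. By \eqref{nondeg} and \eqref{equi},
\[|\varphi(\zz+\hh)-\varphi(\zz)|\ \begin{cases}\ge4\epsilon_0&\mbox{if }\zz+\hh\notin Z_{\xx},\\ \le3\epsilon_0&\mbox{if }\zz+\hh\notin Z_{\yy}.\end{cases}\]
Therefore $\zz+S\subset Z_{\xx}\cup Z_{\yy}$, and \eqref{density} gives $\vol S\le\gamma(1+C^d)\vol W_{\xx,r}$. But $\vol S=(\delta/(2LC))^d\vol W_{\xx,r}$, contrary to the choice of $\gamma$. \End

Call an open ball $U$ {\em $\epsilon$-good} if $E_{\xx}(\epsilon)\cap U$ is meagre for all large $|\xx|$. The next lemma is the classical category argument of Osgood.

\begin{Lem}\label{good}
For every $\epsilon>0$, each non-empty open set contains an $\epsilon$-good ball.
\end{Lem}

\Proof Suppose that the open set $U$ contains none. List the rational balls in $U$ as $U_1,U_2,\dots$, each infinitely often, and choose $|\xx_k|\ge k$ with $E_{\xx_k}(\epsilon)\cap U_k$ non-meagre. For each $n$, the Borel set $\bigcup_{k\ge n}E_{\xx_k}(\epsilon)$ is non-meagre in every ball of $U$, and so is comeagre in $U$. Some $\uu$ then belongs to infinitely many $E_{\xx_k}(\epsilon)$, which contradicts \eqref{basic}. \End

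In setting (P) we also need to identify the limit.

\begin{Lem}\label{planar}
Let $\psi$ be as in (P). Suppose that for every $\ww$ in some ball there is an invertible matrix $B_{\ww}$ with $\psi(\ww+\vv B_{\ww})=\psi(\ww)+\psi(\vv)$ for all $\vv$. Then $\psi=\pm q$ in suitable linear coordinates.
\end{Lem}

\Proof The affine bijections $\beta$ for which $\psi\circ\beta-\psi$ is constant form a closed subgroup $G$ of the affine group. The orbit of $\Zero$ contains a ball, so it is open. It is also closed. Indeed, let $\vv\mapsto\ww_n+\vv B_n$ belong to $G$, with $\ww_n\to\ww$. If $\|B_n\|$ were unbounded, there would be $\vv_n\to\Zero$ with $\vv_nB_n\to\ee\ne\Zero$ along a subsequence, and $\psi$ would be constant on $\ww+\R\ee$. If $\|B_n^{-1}\|$ were unbounded, $\psi$ would likewise be constant on a line through $\Zero$. So a subsequence converges in $G$.

Thus the Lie group $G$ is transitive. The map $\beta\mapsto\psi(\beta(\Zero))$ is a continuous homomorphism, hence smooth, and $\beta\mapsto\beta(\Zero)$ is a submersion. So $\psi$ is smooth, and by transitivity $\nabla\psi$ vanishes nowhere. If $d=1$, the invariant $\psi''/(\psi')^2$ is constant. Then $1/\psi'$ is affine and has no zero, so $\psi$ is linear.

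Let $d=2$. The sign of $\nabla^2\psi$ on the tangent to the level curve is invariant. It is not zero, since otherwise the level curves would be lines. Replacing $\psi$ by $-\psi$, assume that it is positive. At each point there is then a unique $c$ with $\det(\nabla^2\psi-c\nabla\psi^\top\nabla\psi)=0$, and $c$ is constant by invariance. Put $F=\psi$ if $c=0$, and $F=e^{-c\psi}$ otherwise. Then $\det\nabla^2F=0$ on $\R^2$. A complete smooth surface in $\R^3$ with zero Gaussian curvature is a cylinder \cite{HN59}, so $F(\uu+s\ee)=F(\uu)+as$ for some $\ee\ne\Zero$ and some $a$. Here $a\ne0$, because $\psi$ is constant on no line. Hence $F$ takes negative values, and $c=0$.

In suitable coordinates we now have $\psi(\uu)=k(u_1)+u_2$ with $k''>0$. The group preserves the second and third differentials of $\psi$, so $(k''')^2/(k'')^3$ is constant. Hence $(k'')^{-1/2}$ is affine and positive on $\R$, and $k$ is quadratic. \End

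Call a sequence with $|\xx_n|\to\infty$ {\em clean} if, for all $\epsilon$ and $R$, the set $E_{\xx_n}(\epsilon)\cap R\B$ is meagre for all large $n$. The following result is the only place in this section where the particular form of (P) or (T) is used.

\begin{Pro}\label{clean}
Let $|\xx_n|\to\infty$ and let $U$ be a ball. If
\[\vol^*\{\ww\in U:\rho(\xx_n,\alpha_{\xx_n}(\ww))\ge2C\}\to0,\]
then $(\xx_n)$ is clean.
\end{Pro}

\Proof Suppose not. Along a subsequence, $\psi_{\xx_n}\to\psi$, and there are $\epsilon>0$ and $\uu_n\to\uu$ such that $E_{\xx_n}(\epsilon)$ is non-meagre in every neighborhood of $\uu_n$.

Fix $\ww\in U$. Choose $\ww_n\to\ww$ such that $\zz_n=\alpha_{\xx_n}(\ww_n)$ satisfies $\rho(\xx_n,\zz_n)<2C$. Along a further subsequence, which may depend on $\ww$, the matrices $B_n=A(\zz_n)A(\xx_n)^{-1}$ converge to an invertible matrix $B_{\ww}$, and $\psi_{\zz_n}\to\tilde\psi\in\Psi$. Since $\alpha_{\zz_n}(\vv)=\alpha_{\xx_n}(\ww_n+\vv B_n)$,
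\begin{equation}\label{cocycle}
\Delta_{\xx_n}(\ww_n+\vv B_n)-\Delta_{\zz_n}(\vv)=\varphi(\zz_n)-\varphi(\xx_n)+\psi_{\zz_n}(\vv)-\psi_{\xx_n}(\ww_n+\vv B_n).
\end{equation}
The left side tends to $0$ in measure on bounded sets. The right side is a constant plus a locally uniformly convergent sequence of continuous functions. Hence both sides tend to $0$ locally uniformly, and
\begin{equation}\label{shift}
\tilde\psi(\vv)=\psi(\ww+\vv B_{\ww})-\psi(\ww).
\end{equation}
It also follows that, for large $n$, the set $E_{\zz_n}(\epsilon/2)$ is non-meagre in every neighborhood of $(\uu_n-\ww_n)B_n^{-1}$. So the point
\[F(\ww):=(\uu-\ww)B_{\ww}^{-1}\]
lies in no $\epsilon/2$-good ball. By Lemma \ref{good}, $F(U)$ is nowhere dense. We show that this is impossible.

In setting (T), \eqref{shift} gives $B_{\ww}\Gamma_\psi(\ww)B_{\ww}^\top=I$, and $B_{\ww}$ is lower triangular with positive diagonal. So $B_{\ww}^{-1}$ is the Cholesky factor of $\Gamma_\psi(\ww)$, and $F$ extends to an analytic map on $\R^d$. Its Jacobian determinant is non-zero at $\ww=\uu$, and therefore at some interior point of $U$. Thus $F(U)$ has interior points.

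In setting (P), Lemma \ref{planar} lets us assume that $\psi=\tilde\psi=\pm q$. If $d=1$, then $F(w)=u-w$. If $d=2$, comparing coefficients in \eqref{shift} gives
\[F(\ww)=\big(\pm(u_1-w_1),\ u_2-w_2+w_1(u_1-w_1)\big),\]
with a sign that may depend on $\ww$. With a fixed sign this is a homeomorphism of the plane. So the union of $F(U)$ and its mirror image has interior points. \End

By Lemma \ref{good} we can fix closed balls $U_1,\dots,U_{2d}\subset\B$, each inside an $\epsilon_0$-good ball, such that every closed half-space with $\Zero$ on its boundary contains one of them. It suffices to take them within distance $1/(2\sqrt d)$ of the points $\pm\ee_i/2$, where $\ee_i$ are the coordinate vectors. Let $V$ be their union.

\begin{Pro}\label{compare}
If $|\xx_n|\to\infty$, $\yy_n\in\alpha_{\xx_n}(V)$ and $(\yy_n)$ is clean, then $\rho(\xx_n,\yy_n)<C$ for all large $n$.
\end{Pro}

\Proof Write $\yy_n=\alpha_{\xx_n}(\uu_n)$ and $M_n=A(\xx_n)A(\yy_n)^{-1}$. Evaluating $\varphi$ at $\alpha_{\xx_n}(\uu_n+\vv)=\alpha_{\yy_n}(\vv M_n)$ gives
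\begin{equation}\label{two}
\varphi(\xx_n)+(\psi_{\xx_n}+\Delta_{\xx_n})(\uu_n+\vv)=\varphi(\yy_n)+(\psi_{\yy_n}+\Delta_{\yy_n})(\vv M_n).
\end{equation}
There is a $\tau\in(0,\delta)$ such that $E_{\xx_n}(\epsilon_0)$ is meagre in the $\tau$-neighborhood of $V$ for large $n$. Then both $\Delta$ terms in \eqref{two} are at most $\epsilon_0$ in absolute value for quasi-every $\vv$ with $|\vv|<\tau$ and $|\vv M_n|<L+1$. By \eqref{equi} and continuity, $\psi_{\yy_n}(\vv M_n)$ has oscillation at most $6\epsilon_0$ on this open set. If $\|M_n\|>L/\tau$, its image under $M_n$ contains a segment $[-L,L]\ee$ with $|\ee|=1$, contrary to \eqref{nondeg}. So $(M_n)$ is bounded.

Consider any subsequence along which $M_n\to M$, $\uu_n\to\uu$, $\psi_{\xx_n}\to\psi$ and $\psi_{\yy_n}\to\tilde\psi$. Since $(\yy_n)$ is clean and each $M_n$ is invertible, $\Delta_{\yy_n}(\vv M_n)\to0$ for quasi-every $\vv$. By Lemma \ref{good}, for quasi-every $\vv$ the point $\uu+\vv$ lies in a $1/k$-good rational ball for every $k$. After discarding countably many further meagre sets, we obtain $\Delta_{\xx_n}(\uu_n+\vv)\to0$. Now \eqref{two} shows that $\psi(\uu+\vv)-\tilde\psi(\vv M)$ is constant on a dense set, so
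\begin{equation}\label{limit}
\psi(\uu+\vv)-\psi(\uu)=\tilde\psi(\vv M),\quad\vv\in\R^d.
\end{equation}
Apply \eqref{nondeg} to the left side and \eqref{equi} to the right side. This gives $L|\ee M|>2\delta$ for every unit vector $\ee$, so $M$ is invertible and $\|M^{-1}\|\le C/2$. Exchanging the roles of the two sides gives $\|M\|\le C/2$. \End

We can now prove the uniform convergence theorem.

\begin{The}\label{UCT}
Let $f$ be a Borel function, positive and finite outside a compact set, and let $\|A(\xx)\|=o(|\xx|)$. If \eqref{basic} holds in setting (P) or (T), then it holds locally uniformly in $\uu\in\R^d$.
\end{The}

\Proof Fix a large $r_0$, so that $\|A(\xx)\|\le|\xx|/2$ for $|\xx|\ge r_0$. Let $N$ be the set of points $\yy$ that have a {\em witness}, that is, a point $\xx$ with
\[|\xx|\ge r_0,\qquad\yy\in O_{\xx}\cap\alpha_{\xx}(V),\qquad\rho(\xx,\yy)\ge2C.\]
A witness satisfies $|\xx|\ge2|\yy|/3$. The set $N$ need not be measurable.

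(1) We claim that there is a $c>0$ such that, for all $\yy\in N$ with $|\yy|$ large and for all $j$,
\begin{equation}\label{spawn}
\vol^*\big(N\cap O_{\yy}\cap\alpha_{\yy}(U_j)\big)\ge cJ(\yy).
\end{equation}
Otherwise the left side is $o(J(\yy_n))$ for a fixed $j$ and some $\yy_n\in N$ with $|\yy_n|\to\infty$. A point $\zz\in\alpha_{\yy_n}(U_j)$ with $\rho(\yy_n,\zz)\ge2C$ either lies outside $O_{\yy_n}$, or belongs to $N$ with witness $\yy_n$. By Lemma \ref{disjoint} and Proposition \ref{clean}, $(\yy_n)$ is clean. Proposition \ref{compare}, applied to witnesses $\xx_n$ of $\yy_n$, gives a contradiction.

(2) We show that $N$ is bounded. Let $r$ be large and $N_r=N\cap\{|\yy|\ge r\}$. Say that $\yy$ and $\zz$ are {\em close} if $\rho(\yy,\zz)\le2$, $\|\yy-\zz\|_{\yy}\le1$ and $\|\yy-\zz\|_{\zz}\le1$. Choose a maximal set $\{\yy_i\}\subset N_r$ in which no two distinct points are close. It is countable, since the pairs $(\yy_i,A(\yy_i))$ form a discrete set.

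Each $\yy\in N_r$ is close to some $\yy_i$, and so lies in $\alpha_{\yy_i}(\B)$. It does not lie in $O_{\yy_i}$, for then Lemma \ref{disjoint} would give $\rho(\xx,\yy)\le2\rho(\xx,\yy_i)<2C$ for its witness $\xx$. Hence
\begin{equation}\label{cover}
N_r\subset\bigcup_i\big(\alpha_{\yy_i}(\B)\setminus O_{\yy_i}\big).
\end{equation}

Next, no point belongs to more than $K$ of the sets $O_{\yy_i}$, where $K$ depends only on $d$ and $C$. Indeed, if $O_{\yy_i}$ meets $O_{\yy_k}$, then by Lemma \ref{disjoint} the affine map $\alpha_{\yy_k}^{-1}\circ\alpha_{\yy_i}$ lies in the compact set of maps $\vv\mapsto\bb+\vv M$ with $|\bb|\le1+C$ and $\|M^{\pm1}\|\le C$. This set has a finite cover by pieces so small that two indices $i$ in the same piece would give close points.

Let $\nu$ be the measure with density $|\zz|^{-d-1}$. Choose a Borel set $N^*\supset N_r$ such that $\nu(N^*)$ equals the outer $\nu$-measure of $N_r$, which is finite. For each $i$, some $U_j$ lies in the half-space $\{\uu:\uu A(\yy_i)\yy_i^\top\ge0\}$. For this $j$ we have $\alpha_{\yy_i}(U_j)\subset\{|\zz|\ge r\}$, so \eqref{spawn} gives
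\begin{equation}\label{outward}
\vol(N^*\cap O_{\yy_i})\ge cJ(\yy_i).
\end{equation}
The density of $\nu$ varies by a factor of at most $3^{d+1}$ on $\alpha_{\yy_i}(\B)$. By \eqref{outward} and Lemma \ref{disjoint}, once $r$ is large enough,
\[\nu\big(\alpha_{\yy_i}(\B)\setminus O_{\yy_i}\big)\le\frac1{2K}\,\nu(N^*\cap O_{\yy_i})\quad\mbox{for all }i.\]
Summing over $i$ and using \eqref{cover}, we get $\nu(N^*)\le\nu(N^*)/2$. So $N^*$ is null, and by \eqref{outward} there are no points $\yy_i$. That is, $N_r$ is empty.

(3) For large $|\xx|$, the set $O_{\xx}\cap\alpha_{\xx}(U_1)$ is now disjoint from $N$. By Lemma \ref{disjoint} and Proposition \ref{clean}, every sequence tending to infinity is clean. Fix $\epsilon$ and $R$. Then $E_{\xx}(\epsilon)\cap(R+1)\B$ is meagre for all large $|\xx|$. Let $|\uu|\le R$ and $\yy=\alpha_{\xx}(\uu)$. If $|\xx|$ is large, then so is $|\yy|$, and quasi-every $\zz$ near $\yy$ satisfies both
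\[|\varphi(\zz)-\varphi(\xx)-\psi_{\xx}(\alpha_{\xx}^{-1}(\zz))|\le\epsilon,\qquad|\varphi(\zz)-\varphi(\yy)-\psi_{\yy}(\alpha_{\yy}^{-1}(\zz))|\le\epsilon.\]
Subtracting and letting $\zz\to\yy$ yields $|\Delta_{\xx}(\uu)|\le2\epsilon$. \End

\section{Rapid variation for distribution tails}
\label{S3}

The passage to probabilities requires control of $f$ far from $\xx$. We first show that the matrices neglect their own variation, and then glue the local approximations together.

\begin{Lem}\label{SN}
Assume \eqref{basic} in setting (P) or (T). Let $|\xx_n|\to\infty$, $\uu_n\to\uu$, $\yy_n=\alpha_{\xx_n}(\uu_n)$ and $M_n=A(\xx_n)A(\yy_n)^{-1}$. Then $\rho(\xx_n,\yy_n)$ is bounded, and every limit point $(\psi,\tilde\psi,M)$ of $(\psi_{\xx_n},\psi_{\yy_n},M_n)$ satisfies \eqref{limit}.
\end{Lem}

\Proof By \eqref{two} and Theorem \ref{UCT},
\[\psi_{\xx_n}(\uu_n+\vv_n)-\psi_{\xx_n}(\uu_n)-\psi_{\yy_n}(\vv_nM_n)\to0\]
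whenever $\vv_n$ and $\vv_nM_n$ are bounded. If $\|M_n\|$ or $\|M_n^{-1}\|$ were unbounded, we could arrange, along a subsequence, that one of these two sequences tends to $\Zero$ and the other to a unit vector. Taking multiples of $\vv_n$, we would find a member of $\Psi$ that is constant on a line. So both norms are bounded, and a constant sequence $\vv_n$ gives \eqref{limit}. \End

\begin{Pro}\label{smooth}
Assume \eqref{basic} in setting (T), or in setting (P) with $\psi=q$. There is a smooth function $\varphi_0$, defined outside a ball, such that $\varphi_0(\xx)-\varphi(\xx)\to0$ and, for every $p\ge1$, the Hessian of $e^{\varphi_0/p}$ is positive-definite outside some ball.
\end{Pro}

\Proof We use the usual partition of unity for a slowly varying metric \cite[\S1.4]{Hor83}. By Lemma \ref{SN} there are $r$ and $K$ such that $\rho(\xx,\yy)\le K$ whenever $|\xx|,|\yy|\ge r$ and $\alpha_{\xx}(2\B)$ meets $\alpha_{\yy}(2\B)$. Let $a=1/(1+K)$, and take a maximal family of points $\xx_i$, $|\xx_i|\ge r$, for which the sets $\alpha_{\xx_i}(a\B)$ are disjoint. Then the sets $\alpha_{\xx_i}(\B)$ cover $\{|\xx|\ge r\}$. Comparing volumes, we see that each $\alpha_{\xx}(\B)$, $|\xx|\ge r$, meets a bounded number of the sets $\alpha_{\xx_i}(2\B)$.

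Let $\chi\ge0$ be smooth, equal to $1$ on $\B$ and supported in $2\B$. Put
\[\chi_i=\chi\circ\alpha_{\xx_i}^{-1},\qquad P_i=\varphi(\xx_i)+\psi_{\xx_i}\circ\alpha_{\xx_i}^{-1},\qquad\varphi_0=\frac{\sum_i\chi_iP_i}{\sum_i\chi_i}.\]
For large $|\xx|$, the weights $\chi_i/\sum_j\chi_j$, composed with $\alpha_{\xx}$, are uniformly bounded in $C^2(\B)$. If $\alpha_{\xx_i}(2\B)$ meets $\alpha_{\xx}(\B)$, then $\xx_i=\alpha_{\xx}(\uu)$ with $|\uu|\le1+2K$. With $M=A(\xx)A(\xx_i)^{-1}$,
\[P_i(\alpha_{\xx}(\vv))-\varphi(\xx)-\psi_{\xx}(\vv)=\Delta_{\xx}(\uu)+\psi_{\xx}(\uu)+\psi_{\xx_i}((\vv-\uu)M)-\psi_{\xx}(\vv).\]
By Theorem \ref{UCT}, Lemma \ref{SN} and compactness of the shapes, this tends to $0$ in $C^2(\B)$, uniformly in $i$. Hence $\varphi_0\circ\alpha_{\xx}-\varphi(\xx)-\psi_{\xx}\to0$ in $C^2(\B)$. In particular $\varphi_0-\varphi\to0$, and the Hessian of $\exp(\varphi_0\circ\alpha_{\xx}/p)$ at $\Zero$ is a positive multiple of
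\[\nabla^2\psi_{\xx}(\Zero)+p^{-1}\nabla\psi_{\xx}(\Zero)^\top\nabla\psi_{\xx}(\Zero)+o(1).\]
Since $\psi_{\xx}$ is convex and $\Gamma_{\psi_{\xx}}(\Zero)=I$, this matrix is at least $(p^{-1}-o(1))I$. \End

The closure theorem now follows from pointwise convergence alone.

\begin{The}\label{main}
Let $\XX$ have a Borel density $f$ that satisfies \eqref{basic} in setting (P) or (T), with $\|A(\xx)\|=o(|\xx|)$. In setting (P), a fixed linear change of the variable $\uu$ turns $\psi$ into $q$; assume that it has been made. Then the following hold.
\begin{enumerate}
\item For every $p\ge1$ there is a positive convex function $H$ on $\R^d$ such that $H(\xx)\to\infty$ and $f(\xx)\sim H(\xx)^{-p}$ as $|\xx|\to\infty$.
\item Fix $R>0$. As $|\xx|\to\infty$,
\begin{equation}\label{Laplace}
\P\big(\XX\in\xx+DA(\xx)\big)\sim f(\xx)\,|\det A(\xx)|\int_De^{-\psi_{\xx}(\uu)}\,{\rm d}\uu,
\end{equation}
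uniformly over all convex sets $D\ni\Zero$ with non-empty interior such that $\psi_{\xx}\ge1$ on $D\cap\{|\uu|=R\}$. If $R$ is large enough, the last condition holds for every subset of the half-space $\{\uu:\uu\nabla\psi_{\xx}(\Zero)^\top\ge0\}$.
\item If \eqref{diag} holds pointwise for some positive function $m(t)=o(t)$, then \eqref{closure} holds, whether the integral is finite or not.
\end{enumerate}
\end{The}

\Proof In setting (P), Lemmas \ref{SN} and \ref{planar} reduce $\psi$ to $\pm q$. For $d=1$ the sign can be absorbed in $A$. If $d=2$ and $\psi=-q$, apply Proposition \ref{smooth} to $1/f$ with $p=1$. It shows that $f$ is asymptotic to a positive function that is convex on every line missing a certain ball. The integral of $f$ over each such line is infinite, contrary to Fubini's theorem.

(1) Choose $r$ so that $e^{\varphi_0/p}$ is locally convex on $\{|\xx|\ge r\}$, and let $c$ exceed its maximum on the sphere $|\xx|=r$. Put $H=c$ on $r\B$ and $H=\max\{c,e^{\varphi_0/p}\}$ elsewhere. Then $H$ is locally convex, hence convex. For $c'\ge c$, the convex set $\{H\le c'\}$ contains a ball, and it has finite volume because $f$ is integrable. It is therefore bounded. Thus $H\to\infty$, and $H=e^{\varphi_0/p}$ outside a compact set.

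(2) Take $p=d+1$. By Theorem \ref{UCT}, for large $|\xx|$ we have $H(\alpha_{\xx}(\uu))\ge e^{1/(2p)}H(\xx)$ on $D\cap\{|\uu|=R\}$. Convexity along rays gives
\[H(\alpha_{\xx}(\uu))\ge(1+c|\uu|)H(\xx),\qquad\uu\in D,\ |\uu|\ge R,\]
with $c=(e^{1/(2p)}-1)/R$. These points are uniformly far from the origin, so $f(\alpha_{\xx}(\uu))/f(\xx)=O(|\uu|^{-d-1})$ there. The same bound holds for $e^{-\psi_{\xx}(\uu)}\le e^{-|\uu|/R}$. Since $\Zero\in D$, we have $\vol(D\cap s\B)\le s^d\vol(D\cap\B)$ for $s\ge1$. Summing over dyadic shells, we find that the integrals of both functions over $D\setminus S\B$ are $O(\vol(D\cap\B)/S)$ for $S\ge\max\{R,1\}$. On $D\cap S\B$ their ratio tends to $1$ uniformly, and $\int_{D\cap\B}e^{-\psi_{\xx}}$ is at least a fixed multiple of $\vol(D\cap\B)$. Letting $|\xx|\to\infty$ and then $S\to\infty$ proves \eqref{Laplace}.

If $\psi$ is a shape, $|\ee|=1$ and $\ee\nabla\psi(\Zero)^\top\ge0$, then $\psi(\ee)>0$, by convexity and $\Gamma_\psi(\Zero)=I$. By compactness, $\psi(\ee)\ge c_1>0$ for all such $\ee$ and all $\psi\in\Psi$. So $\psi(R\ee)\ge1$ for $R\ge\max\{1,1/c_1\}$.

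(3) If the integral is infinite, use Fatou's lemma. Otherwise take $p=d+1$. The convex functions $H_t(\ww)=H(t\One+m(t)\ww)/H(t\One)$ converge to $h=\lambda^{-1/p}$ pointwise, hence locally uniformly. The convex set $\{\ww\ge\xx:h(\ww)\le3h(\xx)\}$ has finite volume and non-empty interior, so it lies in some ball $|\ww-\xx|<R$. For large $t$, therefore, $H_t(\ww)\ge2H_t(\xx)$ when $\ww\ge\xx$ and $|\ww-\xx|=R$. As in (2), the ratio in \eqref{diag} is then $O(|\ww-\xx|^{-d-1})$ for $\ww\ge\xx$ outside this ball, uniformly in $t$. It is bounded inside the ball, and dominated convergence applies. \End

\begin{Rem}
\begin{enumerate}
\item Formula \eqref{Laplace} covers sets $D$ of arbitrarily small effective volume. This matters for joint tails. For a normal density, for example, the part of an orthant that carries its probability is typically negligible within the ellipsoid $\alpha_{\xx}(\B)$, so convergence in $L^1$ would not suffice.
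\item If \eqref{basic} is known to hold locally uniformly, with a compact family of shapes, then triangularity is not needed. One moves the orthogonal factor of $A(\xx)$ into $\psi_{\xx}$.
\end{enumerate}
\end{Rem}

The restriction $d\le2$ in (P) is sharp, and triangularity cannot be dropped from (T).

\begin{The}\label{counter}
For every $d\ge3$ there are a positive Borel probability density and invertible matrices with $\|A(\xx)\|=o(|\xx|)$ such that \eqref{basic} holds with $\psi_{\xx}=q$, the convergence is not locally uniform, and \eqref{Laplace} fails for $D=\{u_d\ge0\}$.
\end{The}

\Proof Write $\xx=(\yy,s)\in\R^{d-1}\times\R$. Let $f$ be proportional to $e^{-\varphi}$, where
\[\varphi(\xx)=\begin{cases}|s|(1-|\yy|^2)^{-1/2}&\mbox{in the tube }|\yy|<1,\\ |\xx|^{3/2}&\mbox{elsewhere.}\end{cases}\]

Let $\xx$ be in the tube, $a=1-|\yy|^2$ and $c=\varphi(\xx)\ge|s|$. For $\hh\in\R^{d-1}$ put $b=\yy\hh^\top/a$. Choose a linear bijection $\uu'\mapsto\hh$ such that $|\hh|^2/a+b^2=|\uu'|^2/c$, and define $\uu A(\xx)=(\hh,s(u_d/c-b))$. Then $|b|\le|\uu'|/\sqrt c$ and $\|A(\xx)\|=O(|s|^{1/2})$. Moreover,
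\[1-|\yy+\hh|^2=a\big((1-b)^2-|\uu'|^2/c\big).\]
For fixed $\uu$ and large $|s|$, the point $\alpha_{\xx}(\uu)$ is thus in the tube, and
\[\varphi(\alpha_{\xx}(\uu))=\frac{c\,(1-b+u_d/c)}{\sqrt{(1-b)^2-|\uu'|^2/c}}=c+q(\uu)+o(1).\]

Let $\xx$ be outside the tube and $\sigma^2=\frac23|\xx|^{1/2}$. It suffices to arrange that, for each fixed $\uu$, the point $\alpha_{\xx}(\uu)$ is eventually outside the tube and
\begin{equation}\label{ambient}
|\alpha_{\xx}(\uu)|^2-|\xx|^2=2\sigma^2(q(\uu)+o(1)).
\end{equation}
If $|\yy|\ge|\xx|^{1/3}$, let the first $d-1$ rows of $A(\xx)$ be $\sigma$ times an orthonormal basis of $\xx^\perp$, and let the last row be $\sigma^2\xx/|\xx|^2$. Then \eqref{ambient} holds, and the tube is out of reach because $\|A(\xx)\|=O(|\xx|^{1/4})$.

If $1\le|\yy|<|\xx|^{1/3}$, put $\ee_\sigma=(\cos\sigma^{-1/2},\sin\sigma^{-1/2},0,\dots,0)\in\R^{d-1}$. This is where $d\ge3$ is used. Choose an orthogonal matrix $P$ with $\yy=-|\yy|\ee_\sigma P$, and define
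\[\uu A(\xx)=\big(\sigma\uu'P,\ (\sigma^2u_d-\sigma\uu'P\yy^\top)/s\big).\]
Again $\|A(\xx)\|=O(|\xx|^{1/4})$, and \eqref{ambient} holds because $\uu A(\xx)\xx^\top=\sigma^2u_d$. The point $\alpha_{\xx}(\uu)$ is in the tube if and only if $|\sigma\uu'-|\yy|\ee_\sigma|<1$. This is impossible for $\uu'=\Zero$. For $\uu'\ne\Zero$, it forces the distance from $\uu'$ to the line $\R\ee_\sigma$ to be less than $1/\sigma$. But this distance has a positive limit if $\uu'$ is off the first axis, and equals $|\uu'|\sin\sigma^{-1/2}$ if $\uu'$ is on it. This proves \eqref{basic}.

Finally, let $|\yy|=1$ and $s\to\infty$. Then $(\Zero,s)=\alpha_{\xx}(\uu)$ with $\uu\to\Zero$, while $f(\Zero,s)/f(\xx)\to\infty$. So the convergence is not locally uniform. The half-space $\xx+DA(\xx)=\{\zz:(\zz-\xx)\xx^\top\ge0\}$ contains the cylinder $\{|\zz'|\le1/2,\ s+1\le z_d\le s+2\}$, whose probability is at least a constant times $e^{-2s}$. The right side of \eqref{Laplace} is only $\exp(-(1+o(1))s^{3/2})$. \End

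\section{Joint tails of skew-elliptical distributions}
\label{S4}

We begin with the question of \cite[Remark 3.4]{Li21}. For Borel generators and $\One Q\One^\top>0$, the answer is that continuity is not needed.

\begin{Pro}\label{generator}
Let $g$ be a Borel function, positive for large arguments, let $0<m(t)=o(t)$, and let $Q$ be nonnegative-definite with $\kappa=\One Q\One^\top>0$. If
\[\frac{g\big(\{t\One+m(t)\xx\}Q\{t\One+m(t)\xx\}^\top\big)}{g(\kappa t^2)}\to\exp(-\xx Q\One^\top)\]
for every $\xx\in\R^d$, then the convergence is locally uniform, and $m(t+m(t)x)/m(t)\to1$ locally uniformly in $x\in\R$.
\end{Pro}

\Proof Taking $\xx=u\One/\kappa$, we see that $f(t)=g(\kappa t^2)$ satisfies \eqref{basic} on $\R$, with $A(t)={\rm sign}(t)\,m(|t|)/\kappa$ and $\psi(u)=u$. By Theorem \ref{UCT} this holds locally uniformly, and Lemma \ref{SN} gives the assertion about $m$. For general $\xx$, the argument of $g$ equals $\kappa(t+m(t)u/\kappa)^2$, where $u\to\xx Q\One^\top$ locally uniformly. \End

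A centered skew-elliptical vector $\YY$ in the sense of \cite{BD01} has the density
\begin{equation}\label{skew}
f(\yy)=2|\Sigma|^{-1/2}\int_{-\infty}^{\yy\ttheta^\top}g\big(r^2+\yy\Sigma^{-1}\yy^\top\big)\,{\rm d}r,
\end{equation}
where $\Sigma$ is positive-definite, $\ttheta\in\R^d$, and $g$ is a $(d+1)$-dimensional density generator. Let $\ZZ$ be the skew-normal vector with the same $\Sigma$ and $\ttheta$, and let $f_0$ be its density. Put
\[Q(\yy)=\yy\Sigma^{-1}\yy^\top+\min\{\yy\ttheta^\top,0\}^2,\qquad\bbeta=\tfrac12\nabla Q(\One)=\One\Sigma^{-1}+\min\{\One\ttheta^\top,0\}\,\ttheta.\]

\begin{The}\label{skewthm}
Let $g$ be a Borel generator, positive for large arguments, such that $g((t+m(t)x)^2)/g(t^2)\to e^{-x}$ for every $x\in\R$, where $0<m(t)=o(t)$. Write $\sigma^2=tm(t)$. For all $\Sigma$ and $\ttheta$ the following hold.
\begin{enumerate}
\item The density \eqref{skew} satisfies \eqref{basic} in setting (T).
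\item Uniformly over closed convex sets $D$ with non-empty interior, as $t=\min_D\sqrt Q\to\infty$,
\[\P(\YY\in D)\sim(2\pi\sigma^2)^{(d+1)/2}\,g(t^2)\,e^{t^2/(2\sigma^2)}\,\P(\sigma\ZZ\in D).\]
\item Let $\kappa=Q(\One)$ and $m_1(\tau)=\sqrt\kappa\,m(\sqrt\kappa\,\tau)$. As $\tau\to\infty$,
\[\frac{\P(\YY>\tau\One+m_1(\tau)\xx)}{m_1(\tau)^df(\tau\One)}\to\begin{cases}e^{-\xx\bbeta^\top}/(\beta_1\cdots\beta_d)&\mbox{if all }\beta_i>0,\\ \infty&\mbox{otherwise.}\end{cases}\]
\end{enumerate}
\end{The}

\Proof Let $h_t(s)=g(t^2+2\sigma^2s)/g(t^2)$. Note that $t^2+2\sigma^2s=(t+m(t)x)^2$ for $s=x+m(t)x^2/(2t)$. By Proposition \ref{generator}, $h_t(s)\to e^{-s}$ locally uniformly. Apply Theorem \ref{main} (1), with $p=4$, to the density on $\R$ proportional to $g(t^2)1_{\{|t|\ge1\}}$. Since $H(t+m(t))/H(t)\to e^{1/4}$, convexity gives $H(t+m(t)x)\ge xH(t)/4$ for $x\ge1$ and large $t$. Hence $h_t(s)=O(x^{-4})=O(s^{-2})$ for $s\ge2$, uniformly in large $t$.

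We claim that, for each $K$, uniformly on $\{\zz:|Q(\zz)-t^2|\le K\sigma^2\}$,
\begin{equation}\label{normal}
f(\zz)\sim(2\pi)^{(d+1)/2}\sigma\,g(t^2)\,e^{t^2/(2\sigma^2)}f_0(\zz/\sigma).
\end{equation}
The integrand in \eqref{skew} at $\zz$ is $g(t^2)h_t(s_0+p(r))$, where $|s_0|\le K/2$ and $p(r)=(r^2-\min\{\zz\ttheta^\top,0\}^2)/(2\sigma^2)$. On the range of integration, $p$ is convex with minimum $0$, so $\vol\{p\le s\}\le s\vol\{p\le1\}$ for $s\ge1$. Therefore $\{p>S\}$ contributes a fraction $O(1/S)$ of the integral, both for $h_t$ and for its limit. We may thus replace $h_t(s)$ by $e^{-s}$, which gives \eqref{normal}.

(1) Up to a constant, $-\log f_0$ equals $\ell(\zz)=\zz\Sigma^{-1}\zz^\top/2+k(\zz\ttheta^\top)$, where $k=-\log\Phi$ and $\Phi$ is the standard normal distribution function. By the standard estimates for Mills' ratio, $0<k''<1$, $k''(-\infty)=1$, $k''(\infty)=0$, and $k'(s)-\min\{s,0\}$ is bounded. In particular, $\ell-Q/2$ is Lipschitz.

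Given $\yy$, take $t=\sqrt{Q(\yy)}$. Let $T$ be lower triangular with positive diagonal and $T\Gamma_\ell(\yy/\sigma)T^\top=I$. As $\Gamma_\ell\ge\Sigma^{-1}$, the matrices $T$ are bounded, so $A(\yy)=\sigma T$ has norm $o(|\yy|)$. Define
\begin{equation}\label{family}
\psi_{\yy}(\uu)=\ell(\yy/\sigma+\uu T)-\ell(\yy/\sigma)=\uu\bb^\top+\tfrac12\uu T\Sigma^{-1}T^\top\uu^\top+k_s(\uu T\ttheta^\top).
\end{equation}
Here $\bb=\nabla\ell(\yy/\sigma)T^\top$ has $|\bb|\le1$, $s=\yy\ttheta^\top/\sigma$, and $k_s(v)=k(s+v)-k(s)-k'(s)v$. With $k_{-\infty}(v)=v^2/2$ and $k_\infty=0$, the right side of \eqref{family} and its first two derivatives depend continuously on $(\bb,T,s)$, for $s\in[-\infty,\infty]$. So the closure of the family $\{\psi_{\yy}\}$ is compact, and each member $\psi$ is analytic and convex with $\Gamma_\psi(\Zero)=I$. If $\ee\Gamma_\psi(\uu)\ee^\top=0$, then $\ee T=\Zero$ and $\ee\bb^\top=0$, whence $|\ee|^2=\ee\Gamma_\psi(\Zero)\ee^\top=0$. So all members are shapes.

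Finally, by homogeneity of $Q$,
\begin{equation}\label{Q}
\psi_{\yy}(\uu)=\frac{Q(\alpha_{\yy}(\uu))-Q(\yy)}{2\sigma^2}+O(|\uu T|).
\end{equation}
Thus \eqref{normal} applies at $\alpha_{\yy}(\uu)$ for bounded $\uu$, and \eqref{basic} follows.

(2) Let $\yy$ minimize $Q$ on $D$. Then $Q(\yy+\vv)-Q(\yy)\ge\vv\Sigma^{-1}\vv^\top$ whenever $\yy+\vv\in D$. Suppose that $\alpha_{\yy}(\uu)\in D$ and $\psi_{\yy}(\uu)\le1$. By \eqref{Q}, both $|\uu T|$ and $|\psi_{\yy}(\uu)|$ are bounded independently of $D$. By \eqref{family}, so is $|\uu\bb^\top|$. Hence so is $|\uu|^2=\uu T\Gamma_\ell(\yy/\sigma)T^\top\uu^\top=O(|\uu T|^2)+(\uu\bb^\top)^2$. Theorem \ref{main} (2) therefore applies to $\alpha_{\yy}^{-1}(D)$ with a fixed $R$. It gives
\[\P(\YY\in D)\sim\frac{f(\yy)}{f_0(\yy/\sigma)}\int_Df_0(\zz/\sigma)\,{\rm d}\zz,\]
and it remains to use \eqref{normal} at $\yy$.

(3) Take $t=\sqrt\kappa\,\tau$, so that $m_1(\tau)=\sigma^2/\tau=o(\sigma)$. Then
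\[\frac{Q(\tau\One+m_1(\tau)\ww)-Q(\tau\One)}{2\sigma^2}\to\ww\bbeta^\top.\]
Since $\ell-Q/2$ is Lipschitz, \eqref{normal} gives \eqref{diag} with scale $m_1$ and $\lambda(\ww)=e^{-\ww\bbeta^\top}$. Now apply Theorem \ref{main} (3). \End

\begin{Rem}
\begin{enumerate}
\item The margins need not be tail equivalent, and $g$ need not be continuous or monotone. For earlier results on orthants, see \cite{Hashorva07} in the elliptical case and \cite{FS16} in the bivariate skew-normal case.
\item If $\One\ttheta^\top\ge0$, then $\bbeta=\One\Sigma^{-1}$, as in \cite[Theorem 3.6]{Li21}. If $\One\ttheta^\top<0$, the term $(\One\ttheta^\top)\ttheta$ has to be added to the exponent given there. This can be checked directly on the skew-normal density.
\end{enumerate}
\end{Rem}

\section{Concluding Remarks}
\label{S5}

In settings (P) and (T), a closure theorem for light tails needs no uniformity condition. Pointwise convergence of a Borel density in all directions yields local uniformity, the self-neglecting property of the normalization, and asymptotic convexity. Convergence along the diagonal alone does not determine the joint tail. From dimension three on, suitably rotated coordinates can hide a thin tube that carries a heavier tail.

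Two questions are not settled here. The proof of Theorem \ref{UCT} uses both measurability and the Baire property of $f$, and does not cover functions that are merely Lebesgue measurable. Also, the density in Theorem \ref{counter} is discontinuous, and we do not know whether a continuous counterexample exists for $d\ge3$.

\end{document}
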